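# Mind Change Bounds for Learning Logic Programs without Search Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain and Sharma proved that, in a language defining framework with effective $m$-bounded finite thickness, the languages definable by at most $m$ rules can be identified:

- from positive data, with ordinal mind change bound $\omega^m$;
- from positive and negative data, with ordinal mind change bound $\omega\times m$.

Their proof of the first bound builds a sequence of search trees and passes it to a lemma from an earlier paper, which supplies the learner and its counter. This note gives a short direct proof. The conjecture and the counter are both read off one finite set of pairs of formal systems, and the bound follows because a pair can enter this set only when a smaller pair leaves it. A short verification of the second bound is included, so that the whole theorem is proved from the definitions.

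*Keywords:* Inductive Inference, Mind Change Complexity, Bounded Finite Thickness, Logic Programs.

## 1 Motivation and Introduction

In Gold's model of identification in the limit [Gol67], a learner may revise its conjecture any finite number of times. Freivalds and Smith [FS93] measured these revisions with an ordinal counter that must be lowered at each of them. Jain and Sharma [JS97] obtained such bounds for unions of pattern languages and for elementary formal systems. Ambainis, Jain, and Sharma [AJS99] showed that negative data lowers the bound for unions of pattern languages.

Shinohara [Shi91] had earlier isolated a condition, bounded finite thickness, under which the languages defined by at most $m$ rules are learnable from positive data. Jain and Sharma [JS02] showed that an effective form of this condition gives the bound $\omega^m$ for positive data and the bound $\omega\times m$ for positive and negative data. They applied this to several classes of Prolog programs.

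Later work has connected mind changes with other ordinal invariants. Luo and Schulte [LS05] characterized them by accumulation order, for learners that need not be computable. De Brecht and Yamamoto [dBY06] used well-partial-orders to treat unbounded unions of restricted pattern languages, and Akama [Aka11] studied order types of set systems with finite elasticity. For the effective bound $\omega^m$, the closest earlier argument known to us remains that of [JS97, JS02].

That argument has three stages. First, search trees of depth at most $m$ are grown from the data. Second, an induction on the data, together with a proposition on systems reduced with respect to infinite sets, shows that the limit tree contains a correct system. Third, the Explorer lemma of [JS97], quoted without proof as Lemma 13 of [JS02], turns the trees into a learner and a counter. This last stage must find a correct node without being able to decide inclusion between languages. It must also fit the mind changes spent on that search within $\omega^m$.

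We replace the three stages by one relation: inclusion among the languages of the currently reduced systems, tested on a finite part of the universe. The learner conjectures a least element of this relation, and the counter counts its *pairs* by size. The diagonal pairs record which systems are candidates, and the other pairs record how the candidates compare. One count therefore pays both for changes in the candidates and for changes in the choice among them. No tree or other record of earlier stages is kept.

Several ingredients are borrowed. Reduced systems come from [Shi91], and their use as candidates comes from [JS97, JS02]. The size of a pair plays the role that depth plays in the search trees. Testing inclusion on growing finite sets is a standard device for uniformly decidable families (see, e.g., Angluin [Ang80]). The descent of the counter is an instance of the multiset ordering of Dershowitz and Manna [DM79]. Our contribution is the use of the set of pairs to obtain the bound $\omega^m$. For the easier bound $\omega\times m$ we keep the learner of [JS02], which generalizes one in [AJS99], and only shorten its verification.

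Section 2 fixes the learning criteria, and Section 3 proves the two bounds. Section 4 recalls the consequences for logic programs. Section 5 shows why a learner must look at more than the set of data it has seen.

## 2 Ordinal Mind Change Identification

Let $U$ be a recursively enumerable set, whose subsets are called *languages*. Fix an enumeration of $U$, and let $U_n$ be the finite set enumerated in the first $n$ steps. Thus $U_0\subseteq U_1\subseteq\cdots$ and $\bigcup_n U_n=U$.

Let $R$ be a recursively enumerable set of *rules*. Its finite subsets are called *formal systems*, or just *systems*. The *first* system in a collection is the one with the least canonical index.

**Definition 1** [JS02] A *language defining framework* is a triple $\langle U,R,\mathbf{Lang}\rangle$, where $\mathbf{Lang}$ assigns a language to each system and "$x\in\mathbf{Lang}(\Gamma)$" is decidable uniformly in $x\in U$ and $\Gamma$. We put
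$$\mathcal L^m=\{\mathbf{Lang}(\Gamma)\mid \Gamma\subseteq R,\ \mathrm{card}(\Gamma)\le m\}.$$

**Definition 2** [Gol67]

- (a) A *text* for $L$ is an infinite sequence over $L\cup\{\#\}$ in which every element of $L$ occurs. Here $\#$ is a pause symbol.
- (b) An *informant* for $L$ is an infinite sequence whose entries are exactly the pairs $(x,1)$ with $x\in L$ and the pairs $(x,0)$ with $x\in U-L$.

For a text or informant $T$, the first $n$ entries form the sequence $T[n]$. The letters $\sigma,\tau$ stand for such finite sequences. We write $|\sigma|$ for the length of $\sigma$, $\Lambda$ for the empty sequence, and $\sigma\subseteq\tau$ when $\tau$ extends $\sigma$. For texts, $\mathrm{content}(\sigma)$ is the set of elements of $U$ occurring in $\sigma$.

**Definition 3** [FS93, JS97, AJS99] A class $\mathcal L$ belongs to $\mathbf{TxtEx}_\alpha$ if there are computable maps $\mathbf M$, from finite sequences to systems, and $\mathbf F$, from finite sequences to ordinal notations, with the following properties.

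- (a) $\mathbf F(\Lambda)=\alpha$, and $\mathbf F(\sigma)\succeq\mathbf F(\tau)$ whenever $\sigma\subseteq\tau$.
- (b) On every text $T$ for a language in $\mathcal L$, if $\mathbf M(T[n])\ne\mathbf M(T[n+1])$ then $\mathbf F(T[n])\succ\mathbf F(T[n+1])$.
- (c) On every text $T$ for a language $L\in\mathcal L$, the sequence $\mathbf M(T[n])$ is eventually constant, and its final value $\Gamma$ satisfies $\mathbf{Lang}(\Gamma)=L$.

$\mathbf{InfEx}_\alpha$ is defined in the same way with informants.

The usual definition also lets $\mathbf M$ output "?" before its first conjecture. Our learners do not need this freedom.

As in [JS02], notations are taken from Kleene's system $O$ with its order $\prec$ (see [Rog67]), and $\omega^m$ and $\omega\times m$ are formed from a fixed notation $\omega$ by effective addition and multiplication. We identify an ordinal up to either bound with the notation computed from its Cantor normal form. Such normal forms are compared lexicographically by their coefficients.

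## 3 Conditions for learnability with mind change bound

Say that $\Gamma$ *covers* $X\subseteq U$ if $X\subseteq\mathbf{Lang}(\Gamma)$. It is *reduced* with respect to $X$ if it covers $X$ and none of its proper subsets does. Every system covering $X$ has a subset that is reduced with respect to $X$: take a covering subset of least cardinality.

**Definition 4** [JS02] Let $\mathrm{Min}^m_X$ be the set of systems of cardinality at most $m$ that are reduced with respect to $X$. A framework has *effective $m$-bounded finite thickness* if:

- (a) it is *monotonic*, that is, $\Gamma\subseteq\Delta$ implies $\mathbf{Lang}(\Gamma)\subseteq\mathbf{Lang}(\Delta)$; and
- (b) for finite $X\subseteq U$, the set $\mathrm{Min}^m_X$ is finite, and a complete list of it can be computed from $X$.

It has *effective bounded finite thickness* if this holds for every $m$.

### 3.1 Learnability from positive data

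**Theorem 5** [JS02, Theorem 14] *If $m>0$ and $\langle U,R,\mathbf{Lang}\rangle$ has effective $m$-bounded finite thickness, then $\mathcal L^m\in\mathbf{TxtEx}_{\omega^m}$.*

PROOF. From $\sigma$, compute the finite sets $A(\sigma)=\mathrm{Min}^m_{\mathrm{content}(\sigma)}$ and
$$P(\sigma)=\{(\Gamma,\Delta)\in A(\sigma)\times A(\sigma)\mid \mathbf{Lang}(\Gamma)\cap U_{|\sigma|}\subseteq\mathbf{Lang}(\Delta)\}.$$
Let $\mathbf M(\sigma)$ be the first $\Gamma\in A(\sigma)$ such that $(\Gamma,\Delta)\in P(\sigma)$ for all $\Delta\in A(\sigma)$, or $\emptyset$ if there is none. The diagonal of $P(\sigma)$ determines $A(\sigma)$, so $P(\sigma)$ determines $\mathbf M(\sigma)$.

Define the *size* of a pair $(\Gamma,\Delta)$ to be $\max(\mathrm{card}(\Gamma),\mathrm{card}(\Delta))$. Let $c_i$ be the number of pairs of size $i$ in $P(\sigma)$, and put
$$\mathbf F(\sigma)=\omega^m\times c_0+\omega^{m-1}\times c_1+\cdots+c_m.$$
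Since $P(\Lambda)=\{(\emptyset,\emptyset)\}$, we have $\mathbf F(\Lambda)=\omega^m$.

*Descent.* We show that $\sigma\subseteq\tau$ and $P(\sigma)\ne P(\tau)$ imply $\mathbf F(\sigma)\succ\mathbf F(\tau)$. This gives (a) and (b) of Definition 3.

Suppose $(\Gamma,\Delta)\in P(\tau)-P(\sigma)$. Both systems cover $\mathrm{content}(\sigma)$, and the pair passes the inclusion test on $U_{|\sigma|}\subseteq U_{|\tau|}$. So one of the two is not reduced with respect to $\mathrm{content}(\sigma)$, and it has a proper subset $\Theta\in A(\sigma)$. As a proper subset of a member of $A(\tau)$, the system $\Theta$ does not cover $\mathrm{content}(\tau)$. Hence $(\Theta,\Theta)\in P(\sigma)-P(\tau)$, and this pair has smaller size than $(\Gamma,\Delta)$.

Consequently, at the least size $i$ at which $P(\sigma)$ and $P(\tau)$ differ, pairs are lost and none is gained. Thus $c_0,\dots,c_{i-1}$ are unchanged and $c_i$ drops, so $\mathbf F(\sigma)\succ\mathbf F(\tau)$.

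*Correctness.* Let $T$ be a text for $L=\mathbf{Lang}(\Gamma^*)$, where $\mathrm{card}(\Gamma^*)\le m$. The counter drops only finitely often. So for all large $n$, the values $P(T[n])$, $A(T[n])$ and $\mathbf M(T[n])$ are constant, say $P$, $A$ and $\Gamma$. Every member of $A$ covers $\mathrm{content}(T[n])$ for all large $n$, and therefore covers $L$.

Since $\Gamma^*$ covers every $\mathrm{content}(T[n])$, it has a subset $\Delta\in A$. By monotonicity, $\mathbf{Lang}(\Delta)=L$. Hence $(\Delta,\Theta)\in P$ for all $\Theta\in A$, and the search in the definition of $\mathbf M$ succeeds. It follows that $\Gamma\in A$ and $(\Gamma,\Delta)\in P$. The former gives $L\subseteq\mathbf{Lang}(\Gamma)$. The latter gives $\mathbf{Lang}(\Gamma)\cap U_n\subseteq L$ for all large $n$. So $\mathbf{Lang}(\Gamma)=L$. ■

### 3.2 Learnability from positive and negative data

An informant eventually refutes every incorrect system, so no comparisons between systems are needed.

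**Theorem 6** [JS02, Theorem 18] *If $m>0$ and $\langle U,R,\mathbf{Lang}\rangle$ has effective $m$-bounded finite thickness, then $\mathcal L^m\in\mathbf{InfEx}_{\omega\times m}$.*

PROOF. Let $X$ and $Y$ be the sets of positive and negative examples in $\sigma$. Say that $\Gamma$ *fits* $\sigma$ if $\mathrm{card}(\Gamma)\le m$ and $X\subseteq\mathbf{Lang}(\Gamma)\subseteq U-Y$. If no system fits, let $\mathbf M(\sigma)=\emptyset$ and $\mathbf F(\sigma)=0$. Otherwise let $j$ be the least cardinality of a fitting system, and let $Z$ be the set of fitting systems of cardinality $j$. Let $\mathbf M(\sigma)$ be the first member of $Z$, and put
$$\mathbf F(\sigma)=\omega\times(m-j)+(\mathrm{card}(Z)-1).$$

By monotonicity, a subset of a fitting system also fits if it covers $X$. Hence $Z\subseteq\mathrm{Min}^m_X$. So $Z$ is finite, and inspecting the list $\mathrm{Min}^m_X$ decides whether any system fits and, if so, yields $j$ and $Z$. At $\Lambda$ we have $j=0$ and $Z=\{\emptyset\}$, so $\mathbf F(\Lambda)=\omega\times m$.

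Extending $\sigma$ can only remove fitting systems. As long as some remain, either $j$ increases, or $j$ is unchanged and $Z$ is replaced by a subset. Thus $\mathbf F$ never increases. On an informant for $L\in\mathcal L^m$ some system always fits, so $\mathbf F$ drops at every change of $Z$, and in particular at every mind change. Therefore $Z$ stabilizes. Its final members agree with the entire informant, so they define $L$. ■

**Corollary 7** *In a framework with effective bounded finite thickness, $\mathcal L^m\in\mathbf{TxtEx}_{\omega^m}\cap\mathbf{InfEx}_{\omega\times m}$ for every $m>0$.*

## 4 Classes of logic programs

For logic programs, $U$ is the set of ground atoms of a target predicate, $R$ is a set of definite clauses, and $\mathbf{Lang}(\Gamma)$ is the part of the least Herbrand model of $\Gamma$ that lies in $U$.

Drawing on Shinohara [Shi91] and Krishna Rao [KR96], Jain and Sharma observe that effective bounded finite thickness holds for linear clauses, and for linearly-moded clauses of bounded body length [JS02, Theorems 22 and 28]. Corollary 7 has exactly their hypothesis, so their applications carry over unchanged. The bounds for programs with at most $m$ clauses are attained by the explicit learners of Section 3.

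## 5 Some Final Remarks

The descent argument in Theorem 5 uses neither monotonicity nor any assumption on the text. The learner therefore converges within the bound $\omega^m$ on every text, including texts for languages outside $\mathcal L^m$. Its conjecture and its counter depend only on $\mathrm{content}(\sigma)$ and $|\sigma|$.

One might hope to simplify further by dropping the tests on $U_{|\sigma|}$ and computing the conjecture from $\mathrm{content}(\sigma)$ alone. With formal systems as conjectures, this is impossible even for $m=1$.

**Proposition 8** *There is a framework with effective bounded finite thickness in which no computable $\mathbf M$ that depends only on $\mathrm{content}(\sigma)$ satisfies Definition 3(c) for $\mathcal L^1$.*

PROOF. Let $K_0,K_1$ be disjoint recursively enumerable sets such that no recursive set contains $K_0$ and avoids $K_1$ (see [Rog67]). For each natural number $e$ and each $b\in\{0,1\}$, take a rule $r_{e,b}$ with language
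$$\{(e,0)\}\cup\{(e,s+1)\mid e\text{ enters }K_b\text{ at step }s\}.$$
Let $U$ be the union of these languages, and let $\mathbf{Lang}(\Gamma)$ be the union of the languages of the rules in $\Gamma$. This framework is monotonic and uniformly decidable. A system reduced with respect to $X$ contains only rules $r_{e,b}$ for which $e$ is the first coordinate of an element of $X$. So the framework has effective bounded finite thickness.

Suppose $\mathbf M$ is computable, depends only on content, and satisfies Definition 3(c) for $\mathcal L^1$. Each $\{(e,0)\}$ belongs to $\mathcal L^1$. On the one-entry sequence $(e,0)$, the learner must therefore already output a system $\Gamma_e$ defining $\{(e,0)\}$. This system is a nonempty subset of $\{r_{e,0},r_{e,1}\}$, and it omits $r_{e,b}$ if $e\in K_b$. Then $\{e\mid r_{e,1}\in\Gamma_e\}$ is a recursive set that contains $K_0$ and avoids $K_1$, a contradiction. ■
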